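# On Large Deviation Efficiency in Estimating a Hölder Function in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Hölder function of exponent $\beta\in(0,1]$, vanishing at the ends of $[0,1]$, is observed in Gaussian white noise. For fixed $2<p<\infty$ we find the best exponential rate of decay of the probability that the $L_p$ error exceeds $c$, with its exact constant as $c\to0$. For linear functionals such rates are given by the two-point formula of Puhalskii and Spokoiny. We prove a lower bound on the risk which shows that in $L_p$, as $c\to0$, the analogous formula overstates the exponent by the factor $2^{(p-2)/(\beta p+1)}$. No fixed number of points suffices. A histogram projected onto the Hölder class attains the bound, whereas the efficiency of linear estimators tends to zero.

The same constant gives the minimax error at confidence $1-\alpha$ whenever $n^{1/(\beta p+1)}\ll\log(1/\alpha)\ll n$. By letting $p$ grow we locate the transition to the two-point regime. The result for small $c$ extends to regression with regular non-Gaussian errors and a uniform design, deterministic or random.

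**Contents**

1. Introduction
2. The Recovery Problem
3. A Minimax Theorem
4. Asymptotic LD Risks and Efficient Estimators
5. Statistical Applications

A. Appendix

## 1 Introduction

Bahadur, 1960 compared estimators by the exponential rate at which the probability of an error larger than $c$ tends to zero. For consistent estimators this rate is limited by the Kullback–Leibler information. For arbitrary estimators the usual limit comes from the exponent of Chernoff, 1952 for two parameter values at distance $2c$.

Korostelev, 1996 found the minimax rate in Gaussian regression over Hölder classes, at a point and in the uniform norm. Non-Gaussian errors were treated by Korostelev and Spokoiny, 1996 and Korostelev and Leonov, 1995.

Puhalskii and Spokoiny, 1998, cited below as PS with the numbering of the 1996 preprint, placed these results in a general large deviation (LD) decision theory. Their Theorem 4.4 expresses the asymptotic risk under a norm loss as the value $E^*$ of a variational problem. For a linear functional, their Lemma 4.3 reduces the problem to pairs of parameters, and their examples of estimation are all computed in this way. They do not evaluate $E^*$ for an infinite-dimensional norm.

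In white noise, $E^*$ is tied to optimal recovery from data with a bounded $L_2$ error. On a convex symmetric class, the optimal recovery error lies between a two-point bound and twice that bound, Micchelli and Rivlin, 1977. The two-point bound is exact for linear functionals and for the uniform norm, see Donoho, 1994a, 1994b. It is also exact for ellipsoids with Hilbert loss, Melkman and Micchelli, 1979.

For $L_p$ losses, the high-confidence results known to us do not identify constants. Donoho, Johnstone, Kerkyacharian and Picard, 1995 obtain rates from moduli of continuity. DeVore, Nowak, Parhi, Petrova and Siegel, 2025 bound the probability of exceeding $t$ times the minimax rate on Besov classes by $Ce^{-C't^a}$ with $a<2$. Ma, Verchand and Samworth, 2024 develop general lower bounds for minimax quantiles, sharp in their examples up to constant factors.

Our purpose is to evaluate $E^*$ for small $c$ in the Hölder model of PS with $L_p$ loss, $2<p<\infty$ and zero boundary values, and so to see how far the reduction to pairs extends. For Lipschitz functions with constant $M$ the answer is
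$$E^*=-(1+o(1))\,\frac{4M^2}{3}\Big(\frac{p+1}{2}\Big)^{3/(p+1)}\Big(\frac{c}{2M}\Big)^{3p/(p+1)},\qquad c\to0 .$$
This is Bahadur's information bound, although consistency is not required. The least favourable family is centred at a function that contains many negative bumps. Reversing one bump is a perturbation with twice the permitted Hölder constant, and in $L_p$ an estimator cannot hedge against all the reversals at once.

Section 2 deals with the deterministic problem. In Section 3 we prove non-asymptotic lower and upper bounds and deduce the exact asymptotics of the minimax error, allowing $p$ to vary with $n$. Section 4 returns to fixed $c$, and shows what is lost by using finitely many parameters or linear estimators. Section 5 treats regression, with one construction deferred to the appendix.

To our knowledge, Theorems 3.3, 4.1 and 5.1 are new for $p<\infty$. The origins of the tools are indicated where they are used. For a fixed small $c$ we determine the exponent only up to a factor $1+O(c^{1/(\beta p+1)})$.

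## 2 The Recovery Problem

Fix $\beta\in(0,1]$ and $M>0$. For a function on $R$, put
$$[f]=\sup_{s\ne t}\frac{|f(t)-f(s)|}{|t-s|^\beta}.$$
Functions on $[0,1]$ are extended by zero. The parameter set is
$$\Theta=\{\theta:\ [\theta]\le M,\ \theta=0\text{ outside }(0,1)\}.$$
It is convex and compact in $L_2[0,1]$, and it is one of the classes $\Sigma_0(\beta,M)$ of PS. For $2<p\le\infty$, let
$$\kappa=\frac{\beta+1/p}{\beta+1/2},\qquad \Omega_p(\rho)=\sup\{\|f\|_p:\ [f]\le2M,\ \|f\|_2\le\rho\},$$
where the supremum is over functions on $R$. We write $x\asymp y$ if $x/y$ is bounded away from $0$ and $\infty$.

### 2.1 A sharp inequality

For $p<\infty$, the function $\psi(s)=s^2-s^p$ vanishes at $0$ and $1$, and in between it first increases and then decreases. For $0<\tau<\tau^*=\max_{[0,1]}\psi$, write $\{s\in[0,1]:\psi(s)>\tau\}=(v(\tau),u(\tau))$. Define
$$J=\int_0^{\tau^*}(u(\tau)-v(\tau))^{1/\beta}d\tau,\qquad a_p=\frac{2J(\beta p+1)}{\beta(p-2)},\qquad b_p=\frac{2J(2\beta+1)}{\beta(p-2)}. \tag{2.1}$$
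Let also $\varphi_\infty(t)=(1-|t|^\beta)^+$ and $a_\infty=\|\varphi_\infty\|_2^2=4\beta^2/((\beta+1)(2\beta+1))$.

**Lemma 2.1** *For $2<p<\infty$ there is a function $\varphi_p$ supported by $[-1,1]$ such that $\varphi_\infty\le\varphi_p\le1$, $[\varphi_p]=1$, $\|\varphi_p\|_2^2=a_p$ and $\|\varphi_p\|_p^p=b_p$. For $2<p\le\infty$ and every $f\in L_2(R)$ with $[f]<\infty$,*
$$\|f\|_p\le\|\varphi_p\|_p\,a_p^{-\kappa/2}\,\|f\|_2^{\kappa}\,[f]^{1-\kappa}, \tag{2.2}$$
*with equality for $f=\varphi_p$.*

**Proof** Both sides of (2.2) scale in the same way under changes of height and of time scale, and $[\,|f|\,]\le[f]$. Also $f$ vanishes at infinity. We may therefore assume that $f\ge0$, $\max f=f(0)=1$ and $[f]=1$. Then $f\ge\varphi_\infty$, which settles the case $p=\infty$.

Let $p<\infty$. On each side of the origin, $f$ passes from $u(\tau)$ to $v(\tau)$. In doing so it stays strictly between these levels on a set of measure at least $(u(\tau)-v(\tau))^{1/\beta}$. Integration over $\tau$ gives $\int\psi(f)\,dt\ge2J$. Thus, with $x=\|f\|_2^2$,
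$$\|f\|_p^p\le x-2J\le b_p(x/a_p)^{p\kappa/2}.$$
The second inequality says that a convex function lies above its tangent at $x=a_p$, because $p\kappa/2=a_p/b_p>1$ and $a_p-b_p=2J$. This is (2.2), once $\varphi_p$ has been constructed.

Let $d(s)$ be the length of the interval $\{\psi\ge\psi(s)\}\subset[0,1]$. The sublevel sets of $d$ are these intervals, so $d$ is uniformly distributed on $[0,1]$ under Lebesgue measure. Put
$$T(s)=\beta^{-1}\int_s^1d(r)^{1/\beta-1}dr .$$
For $0\le v<u\le1$,
$$T(v)-T(u)\ge\beta^{-1}\int_0^{u-v}x^{1/\beta-1}dx=(u-v)^{1/\beta},$$
with equality when $\psi(v)=\psi(u)$. In particular $T(0)=1$. Define $\varphi_p(t)=T^{-1}(|t|)$ on $[-1,1]$ and $\varphi_p=0$ elsewhere. Then $[\varphi_p]=1$, $\varphi_p(0)=1$, and $\int\psi(\varphi_p)\,dt=2J$. Substituting $\tau=\psi(s)$ on the two monotone branches of $\psi$, we also get
$$\int\varphi_p\,\psi'(\varphi_p)\,dt=\frac2\beta\int_0^1s\,\psi'(s)\,d(s)^{1/\beta-1}ds=-\frac{2J}{\beta}.$$
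Hence
$$\|\varphi_p\|_2^2-\|\varphi_p\|_p^p=2J,\qquad 2\|\varphi_p\|_2^2-p\|\varphi_p\|_p^p=-2J/\beta .$$
These two equations give the stated norms. □

**Remark 2.1** For $\beta=1$ we have $\varphi_p(t)=(1-|t|)^+$, $a_p=2/3$ and $b_p=2/(p+1)$, and (2.2) is an inequality of Sz.-Nagy, 1941. The pairing of levels for $\beta<1$ follows the idea of the Korneichuk–Stechkin lemma, see Korneichuk, 1991.

Define $w=w_p(\rho)$ by $4M^2a_pw^{2\beta+1}=\rho^2$. By the lemma, the supremum defining $\Omega_p(\rho)$ is attained at
$$f_\rho(t)=2Mw^\beta\varphi_p(t/w),$$
and
$$\Omega_p(\rho)=2M\|\varphi_p\|_p\,w_p(\rho)^{\beta+1/p}=\Omega_p(1)\rho^\kappa. \tag{2.3}$$

Since $a_\infty\le a_p\le2$, we have $w_p(\rho)\asymp\rho^{2/(2\beta+1)}$ uniformly in $p$. As $p\to\infty$, the bounds $\varphi_\infty\le\varphi_p\le1$ give $\|\varphi_p\|_p\to1$, and then (2.2) with $f=\varphi_\infty$ gives $a_p\to a_\infty$. Consequently, uniformly in $\rho$,
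$$\Omega_p(\rho)=(1+o(1))\,w_\infty(\rho)^{1/p}\,\Omega_\infty(\rho),\qquad p\to\infty. \tag{2.4}$$

### 2.2 A least favourable family

Let $w=w_p(\rho)$ and
$$N=N(\rho)=\big\lfloor 1/((2+2^{1/\beta})w)\big\rfloor ,$$
and suppose that $N\ge2$. Choose translates $f_1,\dots,f_N$ of $f_\rho$ whose supports $I_j$ lie in $[0,1]$ at mutual distances at least $2^{1/\beta}w$. Put
$$\theta_0=-\tfrac12\sum_{i=1}^Nf_i,\qquad\theta_j=\theta_0+f_j,\quad j=1,\dots,N.$$
Disjoint bumps are a standard device for the uniform norm, see Korostelev, 1993. The choice of the centre $\theta_0$ is what matters here.

**Lemma 2.2** *All the functions $\frac12\sum\sigma_if_i$ with $\sigma_i=\pm1$ belong to $\Theta$. If $k\ge1$ is an integer and*
$$c<\frac{\Omega_p(\rho)}{1+k^{-1/p}},$$
*then a closed $L_p$ ball of radius $c$ contains at most $k$ of the functions $\theta_1,\dots,\theta_N$.*

**Proof** If $s$ and $t$ lie in different supports, the increment of $\frac12\sum\sigma_if_i$ is at most $2Mw^\beta\le M|t-s|^\beta$. Otherwise it is an increment of a single function $\pm f_i/2$, and $[f_i/2]=M$.

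Suppose that the ball with centre $\theta_0+g$ contains $\theta_j$ for $k+1$ indices $j$. Among these, choose $j$ for which $x=\|g1_{I_j}\|_p$ is smallest. Restricting $g-f_j$ to $I_j$ gives $\Omega_p(\rho)-x\le c$. Restricting it to the other $k$ supports gives $k^{1/p}x\le c$. Hence $\Omega_p(\rho)\le c(1+k^{-1/p})$, a contradiction. □

### 2.3 Two recovery maps

Let $\Pi$ be the nearest-point projection of $L_2[0,1]$ onto $\Theta$. The first assertion of the next lemma is an instance of the contraction principle of Bénilan and Crandall, 1991. We include its short proof.

**Lemma 2.3** *For $2<p\le\infty$, we have $\|\Pi y-\Pi y'\|_p\le\|y-y'\|_p$. If $\theta\in\Theta$ and $\|y-\theta\|_2\le\rho$, then $\|\Pi y-\theta\|_2\le\rho$ and $\|\Pi y-\theta\|_p\le\Omega_p(\rho)$.*

**Proof** Let $p<\infty$, $g=\Pi y$, $g'=\Pi y'$ and $h=g-g'$. Put $G(x)=\delta|x|^{p-1}\operatorname{sign}x$, with $\delta>0$ so small that $0\le G'\le1$ on the range of $h$.

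Each increment of $g-G(h)$, and of $g'+G(h)$, is a convex combination of the corresponding increments of $g$ and $g'$. So both functions lie in $\Theta$. The variational inequalities for the two projections give
$$\langle y-g,G(h)\rangle\ge0\ge\langle y'-g',G(h)\rangle .$$
Therefore $\langle h,G(h)\rangle\le\langle y-y',G(h)\rangle$, and Hölder's inequality yields $\|h\|_p\le\|y-y'\|_p$. The case $p=\infty$ follows by passing to the limit.

Finally, $\Pi$ is nonexpansive in $L_2$, $\Pi\theta=\theta$ and $[\Pi y-\theta]\le2M$. This proves the second assertion. □

For very large $p$ we combine $\Pi$ with the kernel of Korostelev, 1996. Given $\rho$ with $w_\infty(\rho)\le1$, put
$$H=\Omega_\infty(\rho),\qquad\lambda=w_\infty(\rho)^{1/p},\qquad\gamma=2^{-1/(2\beta+1)},\qquad s=\frac{\lambda H}{1+\lambda}.$$
Let $g(t)=(\gamma H-M|t|^\beta)^+$ and $K=g/\int g$. On $[0,1]$, define pointwise
$$\Psi y=\operatorname{median}(\Pi y-s,\ K*y,\ \Pi y+s).$$

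**Lemma 2.4** *We have $\|\Psi y-\Psi y'\|_p\le2\|y-y'\|_p$. If $\theta\in\Theta$ and $\|y-\theta\|_2\le\rho$, then*
$$\|\Psi y-\theta\|_p\le(8+2p^2/\lambda^2)^{1/p}\,\lambda HQ,\qquad Q=\max\Big\{\gamma,\frac1{1+\lambda}\Big\},$$
*where the first factor equals $1$ if $p=\infty$.*

**Proof** The first claim follows from Lemma 2.3, because convolution with $K$ is also nonexpansive in $L_p$.

By the definition of $w_\infty$, we have $\rho^2=a_\infty H^2w_\infty(\rho)$, and a direct calculation gives $\|g\|_2=\rho$. On the support of $g$ we have $M|t|^\beta=\gamma H-g(t)$. Hence
$$|K*y-\theta|\le\frac{\int g\,(\gamma H-g)+\|g\|_2\,\rho}{\int g}=\gamma H .$$
Lemma 2.3 gives $|\Pi y-\theta|\le H$. At a point where $K*y\ge\Pi y+s$, it follows that $s-H\le\Psi y-\theta\le\gamma H$. The case $K*y\le\Pi y-s$ is symmetric, and at the remaining points $\Psi y=K*y$. So $|\Psi y-\theta|\le HQ$ everywhere, which settles $p=\infty$.

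Let $p<\infty$. The set where $|\Pi y-\theta|>\lambda H/p$ has measure at most
$$\frac{p^2\rho^2}{\lambda^2H^2}\le\frac{2p^2}{\lambda^2}\,\lambda^p .$$
Outside this set, since $Q\ge1/2$,
$$|\Psi y-\theta|\le s+\lambda H/p\le\lambda HQ(1+2/p).$$
Integrate the $p$-th powers over the two sets and use $(1+2/p)^p<8$. □

## 3 A Minimax Theorem

We observe
$$dX_n(t)=\theta(t)\,dt+n^{-1/2}dW(t),\qquad0\le t\le1,$$
where $W$ is a standard Wiener process and $\theta\in\Theta$. Denote the law of $X_n$ by $P_{n,\theta}$ and the standard normal distribution function by $\Phi$. Estimators may take any values in $L_p[0,1]$. We begin with the lower bound.

**Theorem 3.1** *Let $2<p\le\infty$ and $\rho>0$. Assume that one of the following conditions holds:*

*(a) $N=N(\rho)\ge2$ and $c<\Omega_p(\rho)/(1+\lfloor N/2\rfloor^{-1/p})$;*

*(b) $w_p(2\rho)\le1/2$ and $c<2^{\kappa-1}\Omega_p(\rho)$.*

*Then, for every $n$ and every estimator $\hat\theta$,*
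$$\sup_{\theta\in\Theta}P_{n,\theta}(\|\hat\theta-\theta\|_p>c)\ge\Phi(-\sqrt n\,\rho).$$

**Proof** Under (a), let $A_j=\{\|\hat\theta-\theta_j\|_p>c\}$. By Lemma 2.2, at least half of the events $A_1,\dots,A_N$ occur, whatever the observation. Hence $P_{n,\theta_0}(A_j)\ge1/2$ for some $j$.

The likelihood ratio of $P_{n,\theta_j}$ to $P_{n,\theta_0}$ is an increasing function of a statistic whose laws under $\theta_0$ and $\theta_j$ are $\mathcal N(0,1)$ and $\mathcal N(\sqrt n\rho,1)$. The Neyman–Pearson lemma gives $P_{n,\theta_j}(A_j)\ge\Phi(-\sqrt n\rho)$.

Under (b), let $f$ be a translate of $f_{2\rho}$ supported by $[0,1]$. Then $\pm f/2\in\Theta$ and $\|f\|_p=2^\kappa\Omega_p(\rho)>2c$. Repeat the argument with centre $0$ and the two alternatives $\pm f/2$. □

Part (b) is the usual two-point bound. For the upper bound, let $n\ge3$ and
$$\ell=\min(p,\log n),\qquad\varepsilon_n=(\ell/n)^{\beta/(2\beta+1)},\qquad m=\lceil(n/\ell)^{1/(2\beta+1)}\rceil .$$
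Let $Y_n$ be the histogram that equals $m\,(X_n(i/m)-X_n((i-1)/m))$ on the $i$-th of $m$ equal intervals.

**Theorem 3.2** *For $2<p\le\infty$, $n\ge3$, $z\ge0$ and $\theta\in\Theta$,*
$$P_{n,\theta}\big(\|\Pi Y_n-\theta\|_p>(M+6)\varepsilon_n+\Omega_p(z/\sqrt n)\big)\le\Phi(-z).$$

**Proof** Identify vectors in $R^m$ with step functions. Then $Y_n=\bar\theta+\sqrt{m/n}\,\zeta$, where $\zeta$ is a standard normal vector and $\|\bar\theta-\theta\|_\infty\le Mm^{-\beta}$.

We have $E\|\zeta\|_p\le\min(\sqrt p,\sqrt{2\log2m})\le2\sqrt\ell$. Therefore the set $A=\{x:\|x\|_p\le4\sqrt\ell\}$ has standard Gaussian measure at least $1/2$. By the Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978), $\zeta$ lies within Euclidean distance $z$ of such a set with probability at least $\Phi(z)$. On that event,
$$Y_n=\theta+v+e,\qquad\|v\|_2\le z/\sqrt n,\qquad\|e\|_p\le Mm^{-\beta}+4\sqrt{\ell m/n}\le(M+6)\varepsilon_n. \tag{3.1}$$
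Lemma 2.3 bounds $\|\Pi Y_n-\Pi(\theta+v)\|_p$ by $\|e\|_p$, and $\|\Pi(\theta+v)-\theta\|_p$ by $\Omega_p(z/\sqrt n)$. □

The estimator $\Pi Y_n$ does not depend on the confidence level. Define the minimax error at level $\alpha$ by
$$c_n(\alpha,p)=\inf\Big\{c:\ \sup_{\theta\in\Theta}P_{n,\theta}(\|\hat\theta-\theta\|_p>c)\le\alpha\text{ for some }\hat\theta\Big\}.$$

**Theorem 3.3** *Let $p=p_n\in(2,\infty]$, $\alpha=\alpha_n\in(0,1/2)$ and $\rho=\Phi^{-1}(1-\alpha)/\sqrt n$. Assume that $\rho\to0$ and $\varepsilon_n=o(\Omega_p(\rho))$ as $n\to\infty$. Then*
$$c_n(\alpha,p)=(1+o(1))\,\Omega_p(\rho)\max\Big\{2^{\kappa-1},\frac1{1+\nu}\Big\},\qquad\nu=\rho^{2/((2\beta+1)p)}. \tag{3.2}$$
*In particular, if $p\in(2,\infty)$ is fixed and $n^{1/(\beta p+1)}\ll\log(1/\alpha)\ll n$, then*
$$c_n(\alpha,p)=(1+o(1))\,\Omega_p\big(\sqrt{2\log(1/\alpha)/n}\big), \tag{3.3}$$
*and $\Pi Y_n$ attains this value.*

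**Proof** For a fixed $C>0$, we have $(Cx)^{1/p}-x^{1/p}\to0$ as $x\to0$, uniformly in $p\ge2$. Hence both $\lfloor N(\rho)/2\rfloor^{-1/p}$ and the number $\lambda$ of Lemma 2.4 differ from $\nu$ by $o(1)$.

Apply Theorem 3.1 with $\rho'<\rho$, so that $\Phi(-\sqrt n\rho')>\alpha$, and let $\rho'\uparrow\rho$. This gives the lower bound in (3.2).

For the upper bound, we may pass to a subsequence along which $\nu$ converges. If $\nu\to0$, the maximum in (3.2) tends to $1$ and Theorem 3.2 suffices.

If the limit of $\nu$ is positive, then $p\to\infty$ and $\lambda$ is bounded away from $0$. We use the estimator $\Psi Y_n$. By (3.1) and Lemma 2.4, with probability at least $1-\alpha$ its error is at most
$$(1+o(1))\,\lambda H\max\{\gamma,(1+\lambda)^{-1}\}+2(M+6)\varepsilon_n .$$
Since $2^{\kappa-1}\to\gamma$, and $\lambda H\sim\Omega_p(\rho)$ by (2.4), we obtain (3.2).

For fixed $p<\infty$ we have $\nu\to0$. By (2.3), the condition $\varepsilon_n=o(\Omega_p(\rho))$ then means $n\rho^2\gg n^{1/(\beta p+1)}$. Finally, $n\rho^2\sim2\log(1/\alpha)$ as $\alpha\to0$. □

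**Remark 3.1** Under the assumptions of the theorem, let $p/\log(1/\rho)\to\tau$. Then (3.2) shows that the two-point bound is asymptotically exact if and only if
$$\tau\ge\frac{2}{(2\beta+1)\,\big|\log(2^{1/(2\beta+1)}-1)\big|}.$$

**Remark 3.2** Formula (3.3) fails if $\log(1/\alpha)=o(n^{1/(\beta p+1)})$, for then its right-hand side is $o(n^{-\beta/(2\beta+1)})$. This is below the classical minimax rate of Ibragimov and Khasminskii, 1981, whose usual proof applies to $\Theta$ as follows.

Take $\rho=2/\sqrt n$ and independent fair signs in Lemma 2.2. The signs remain independent given the data. So the number of signs missed by any rule is stochastically at least binomial with parameters $N$ and $\Phi(-1)>1/10$. With probability tending to one, any estimator therefore has error at least $(N/10)^{1/p}\|f_\rho\|_p/2\asymp n^{-\beta/(2\beta+1)}$.

## 4 Asymptotic LD Risks and Efficient Estimators

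From now on $p\in(2,\infty)$ is fixed. We use the logarithmic risk of PS,
$$R_n(\hat\theta,c)=\sup_{\theta\in\Theta}\frac1n\log P_{n,\theta}(\|\hat\theta-\theta\|_p>c).$$
Define
$$B(c)=\tfrac12\big(\Omega_p^{-1}(c)\big)^2=2M^2a_p\Big(\frac{c^p}{(2M)^pb_p}\Big)^{(2\beta+1)/(\beta p+1)}, \tag{4.1}$$
with $a_p$ and $b_p$ given by (2.1).

### 4.1 The minimax risk

**Theorem 4.1** *For every $c>0$,*
$$\limsup_{n\to\infty}R_n(\Pi Y_n,c)\le-B(c).$$
*There is a constant $C=C(\beta,M,p)$ such that, for all sufficiently small $c$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}R_n(\hat\theta,c)\ge-\big(1+Cc^{1/(\beta p+1)}\big)B(c).$$

**Proof** For the first claim, take $z=\sqrt n\,\Omega_p^{-1}(c-(M+6)\varepsilon_n)$ in Theorem 3.2.

If $\Omega_p(\rho)\le2c$ and $c$ is small, then (2.3) gives $\lfloor N(\rho)/2\rfloor^{-1/p}\le C_0c^{1/(\beta p+1)}$ for a constant $C_0$. Choose $\rho$ so that
$$\Omega_p(\rho)=c\,\big(1+2C_0c^{1/(\beta p+1)}\big).$$
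Theorem 3.1(a) bounds the lower limit by $-\rho^2/2$. Since $\rho^2/2=B(\Omega_p(\rho))$ and $B$ is a power function, the second claim follows. □

Thus the quantity $E^*$ of PS equals $-(1+o(1))B(c)$ as $c\to0$.

**Remark 4.1** For small $c$, $B(c)$ is the infimum of the normalised Kullback–Leibler information $\|\theta-\theta'\|_2^2/2$ over pairs in $\Theta$ with $\|\theta-\theta'\|_p>c$. It is therefore Bahadur's bound at the worst parameter. That likelihood projections attain Bahadur's bound in convex exponential families is known from Kester and Kallenberg, 1986. The point of Theorem 4.1 is that, as $c\to0$, dropping consistency gains nothing in the minimax exponent.

**Remark 4.2** The boundary condition can be replaced by an interior loss. For small $c$, Theorem 4.1 also holds for the full Hölder class on $[0,1]$, with $\Pi$ the projection onto that class and the error measured in $L_p[t_1,t_2]$, where $0<t_1<t_2<1$.

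For the lower bound, place the bumps in $[t_1,t_2]$. For the upper bound, the proof that $\Pi$ is nonexpansive in $L_p$ is unchanged. The function $f=\Pi(\theta+v)-\theta$ is uniformly small when $\|v\|_2$ is small. Truncating it at the levels $\pm2M\min(t,1-t)^\beta$ then leaves it unchanged on $[t_1,t_2]$ and yields a function to which Lemma 2.1 applies.

We do not treat free boundary values with the loss taken over the whole of $[0,1]$.

### 4.2 Finite subexperiments

In this model the Chernoff exponent of a pair is $\|\theta-\theta'\|_2^2/8$ (PS, Lemma 5.4). The analogue of Lemma 4.3 of PS would therefore give, for small $c$, the exponent
$$\inf_{\|\theta-\theta'\|_p>2c}\frac{\|\theta-\theta'\|_2^2}{8}=\frac{B(2c)}4=2^{(p-2)/(\beta p+1)}B(c).$$
By Theorem 4.1 this is too large. The next result shows that no fixed number of points repairs it.

**Proposition 4.1** *Let $\Lambda\subset\Theta$ have at most $k$ elements, where $k\ge2$. Then, for every $c>0$,*
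$$\limsup_{n\to\infty}\ \inf_{\hat\theta}\max_{\theta\in\Lambda}\frac1n\log P_{n,\theta}(\|\hat\theta-\theta\|_p>c)\le-\Big(\frac k{k-1}\Big)^{(p-2)/(\beta p+1)}B(c).$$

**Proof** Suppose that at most $k$ functions $g_j\in\Theta$ lie in an $L_2$ ball of radius $\rho$. Given probability weights $\pi_j$, let $\bar g=\sum\pi_jg_j$. The mean minimises the mean square distance, so
$$\sum\pi_j\|g_j-\bar g\|_2\le\rho .$$
Moreover,
$$\sum\pi_j[g_j-\bar g]\le2M\sum\pi_j(1-\pi_j)\le2M(1-1/k).$$
By (2.2) and Hölder's inequality,
$$\sum\pi_j\|g_j-\bar g\|_p\le(1-1/k)^{1-\kappa}\Omega_p(\rho).$$
The function $(r,\pi)\mapsto\sum\pi_j\|g_j-r\|_p$ is convex in $r$ on the convex hull of the $g_j$ and linear in $\pi$. By the minimax theorem, the $g_j$ lie in one $L_p$ ball of radius $(1-1/k)^{1-\kappa}\Omega_p(\rho)$.

Choose $\rho$ so that this radius equals $c$. Projecting the observation onto the linear span of $\Lambda$ gives $y=\theta+n^{-1/2}Z$, where $Z$ is standard normal in dimension at most $k$. Estimate $\theta$ by the centre of an $L_p$ ball of radius $c$ that contains $\{g\in\Lambda:\|g-y\|_2\le\rho\}$.

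An error requires $\|Z\|_2^2>n\rho^2$, which has probability at most $\exp(-n\rho^2/2+o(n))$. It remains to note that $2(1-\kappa)/\kappa=(p-2)/(\beta p+1)$. □

### 4.3 Linear estimators

Call $\hat\theta$ affine if there are $h\in L_2$ and a bounded operator $A$ on $L_2$ such that, for each $g\in L_2$,
$$\langle\hat\theta,g\rangle=\langle h,g\rangle+\int_0^1(Ag)(t)\,dX_n(t)\quad\text{a.s.}$$
Both $h$ and $A$ may depend on $n$ and $c$. Kernel estimators are affine. They are LD efficient at a point (PS, Remark 5.5), and they attain the classical $L_p$ rate. Nevertheless, their LD efficiency in $L_p$ tends to zero with $c$.

**Proposition 4.2** *There is a constant $C=C(\beta,M,p)$ such that, for all sufficiently small $c$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta\ \mathrm{affine}}R_n(\hat\theta,c)\ge-Cc^{2+(1-2/p)/\beta}.$$
*The right-hand side is $o(B(c))$ as $c\to0$.*

**Proof** Take the bumps $f_1,\dots,f_N$ of Section 2.2 with a small half-width $w$, and let $u_j=f_j/\|f_j\|_2$.

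Suppose first that $\langle Au_j,u_j\rangle<1/2$ for all $j$. Averaging over the signs in $\theta=\frac12\sum\sigma_jf_j$ shows that, for some choice of signs,
$$E_{n,\theta}\langle\theta-\hat\theta,\theta\rangle\ge\tfrac12\|\theta\|_2^2 .$$
The variable $\langle\theta-\hat\theta,\theta\rangle$ is Gaussian. So, with probability at least $1/2$,
$$\|\hat\theta-\theta\|_p\ge\|\hat\theta-\theta\|_2\ge\tfrac12\|\theta\|_2\asymp w^\beta .$$
Choose $w\asymp c^{1/\beta}$ so that $\|\theta\|_2/2>c$. The error probability is then at least $1/2$.

Otherwise, for some $j$ the Gaussian variable $\langle\hat\theta-\theta,u_j\rangle$ has variance at least $1/(4n)$. By Hölder's inequality, its absolute value is at most $(2w)^{1/2-1/p}\|\hat\theta-\theta\|_p$. The error probability is therefore at least $\Phi(-2\sqrt n\,c\,(2w)^{1/2-1/p})$, and the bound follows.

Finally, $B(c)$ is a constant multiple of $c^{2+(1-2/p)/(\beta+1/p)}$. □

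## 5 Statistical Applications

We now consider the regression models of Sections 5.4, 5.5 and 5.7 of PS,
$$X_i=\theta(t_i)+\xi_i,\qquad i=1,\dots,n,\quad\theta\in\Theta.$$
Either $t_i=i/n$, or the $t_i$ are observed, independent and uniform on $[0,1]$. The errors are i.i.d., independent of the design, and have a known density $q$ that satisfies the following condition.

$(Q)$ *The density $q$ is absolutely continuous, its Fisher information $I=\int(q')^2/q$ is finite, and*
$$\int q(x)\log\frac{q(x)}{q(x-s)}\,dx=(1+o(1))\frac{Is^2}{2},\qquad s\to0 .$$

This covers the normal, logistic, Laplace and Cauchy laws. The risk $R_n$ is defined as in Section 4, and the limits are taken in the order used by Korostelev and Leonov, 1995. We need a preliminary estimator whose $L_2$ error has nearly Gaussian large deviations.

**Lemma 5.1** *Assume $(Q)$. For every $\delta>0$ and all sufficiently small $\rho$, there are estimators $\tilde Y_n$ such that*
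$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\frac1n\log P_{n,\theta}(\|\tilde Y_n-\theta\|_2>\rho)\le-(1-\delta)\frac{I\rho^2}{2}.$$

The proof is in the appendix.

**Theorem 5.1** *Assume $(Q)$ and let $2<p<\infty$. For either design,*
$$\lim_{c\to0}\liminf_{n\to\infty}\inf_{\hat\theta}\frac{R_n(\hat\theta,c)}{B(c)}=\lim_{c\to0}\limsup_{n\to\infty}\inf_{\hat\theta}\frac{R_n(\hat\theta,c)}{B(c)}=-I .$$

**Proof** For the upper bound, take $\rho=\Omega_p^{-1}(c)$ in Lemma 5.1 and apply Lemma 2.3 to the estimator $\Pi\tilde Y_n$.

For the lower bound, fix $\delta\in(0,1)$ and define $\rho$ by $\Omega_p(\rho)=(1+\delta)c$. For small $c$, Lemma 2.2 applies with $k=\lfloor\sqrt N\rfloor$, and $k/N\le\delta$. So, for any estimator, one of the events $A_j=\{\|\hat\theta-\theta_j\|_p>c\}$ satisfies $P_{n,\theta_0}(A_j)\ge1-\delta$.

Since $\|f_j\|_\infty\to0$ as $c\to0$, condition $(Q)$ shows that, for small $c$, the Kullback–Leibler information satisfies
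$$\mathcal K(P_{n,\theta_0},P_{n,\theta_j})\le n(1+\delta)I\rho^2/2+o(n).$$
The data processing inequality gives
$$\mathcal K(P_{n,\theta_0},P_{n,\theta_j})\ge-P_{n,\theta_0}(A_j)\log P_{n,\theta_j}(A_j)-\log2 .$$
As $\rho^2/2=(1+\delta)^{2/\kappa}B(c)$, we conclude that
$$\liminf_{n\to\infty}\inf_{\hat\theta}R_n(\hat\theta,c)\ge-\frac{(1+\delta)^{1+2/\kappa}}{1-\delta}\,I\,B(c).$$
Let $c\to0$ and then $\delta\to0$. □

## A Appendix

### A.1 Proof of Lemma 5.1

We use a one-step correction of a robust pilot estimator. Fix a small $\epsilon>0$.

The score $-q'/q$ has mean zero and variance $I$, and smooth compactly supported functions are dense in $L_2(q)$. Hence there is a smooth function $\chi$, constant outside a compact set, such that
$$E\chi(\xi_1)=0,\qquad E\chi^2(\xi_1)=1,\qquad E\chi'(\xi_1)>(1-\epsilon)\sqrt I .$$
Put $\mu(s)=E\chi(\xi_1+s)$. Choose $\eta>0$ so small that, with $\Delta=\mu(\eta)-\mu(-\eta)$,
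$$\mu'(s)\ge(1-\epsilon)\sqrt I\quad\text{and}\quad E\chi^2(\xi_1+s)\le1+\epsilon\qquad\text{for }|s|\le\eta, \tag{A.1}$$
$$e^x-1\le x+(1+\epsilon)x^2/2\qquad\text{for }|x|\le\Delta\|\chi\|_\infty. \tag{A.2}$$

*The pilot.* Divide $[0,1]$ into $m_0$ equal intervals, where $Mm_0^{-\beta}\le\eta/4$. Let $F$ be the distribution function of $\xi_1$, and let $x_0$ be a point at which $F$ increases strictly on both sides. On each interval, take the empirical $F(x_0)$-quantile of the observations and subtract $x_0$. Truncate the result to $[-M,M]$ and round it to a fixed finite $\eta/4$-net of $[-M,M]$.

This gives a step function $\tilde g$ with values in a finite set that does not depend on $n$. By Hoeffding's inequality, applied to the numbers of design points and to the empirical distribution functions of the errors, there is $b>0$, independent of $\rho$, such that
$$\sup_{\theta\in\Theta}P_{n,\theta}(\|\tilde g-\theta\|_\infty>\eta)\le e^{-bn}\quad\text{for large }n. \tag{A.3}$$

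*The correction.* Put $x=(1-\epsilon)^2\sqrt I\rho$. Choose a multiple $m$ of $m_0$ so large that
$$Mm^{-\beta}\le\epsilon\rho,\qquad\|\chi'\|_\infty Mm^{-\beta}\le\epsilon x. \tag{A.4}$$
For each possible value $g$ of the pilot, let $S^g$ be the step function that equals $(m/n)\sum\chi(X_i-g(t_i))$ on each of $m$ equal intervals. The sum is over the design points in that interval. Let $\bar S^g$ be its truncation to $[\mu(-\eta),\mu(\eta)]$. Define
$$Y^g=g+\mu^{-1}(\bar S^g),\qquad\tilde Y_n=Y^{\tilde g},$$
where $\mu$ is inverted on $[-\eta,\eta]$.

By (A.3) and a finite union bound, it suffices to study $Y^g$ for a nonrandom $g$ with $\|g-\theta\|_\infty\le\eta$. Let $\bar\theta$ be the step function formed by the values of $\theta$ at the midpoints of the $m$ intervals, and put $V=\bar S^g-\mu(\bar\theta-g)$. Pointwise,
$$|V|\le\Delta,\qquad V\cdot(S^g-\mu(\bar\theta-g))\ge V^2 .$$

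By (A.1) and (A.4), the event $\|Y^g-\theta\|_2>\rho$ implies $\|V\|_2>x$. The step function $h=xV/\|V\|_2$ then satisfies
$$\|h\|_2=x,\qquad\|h\|_\infty\le\Delta,\qquad\langle h,S^g-\mu(\bar\theta-g)\rangle\ge x^2 .$$
Step functions with the first two properties form a compact set, and $|S^g|\le m\|\chi\|_\infty$. So we may restrict $h$ to a finite subset, independent of $n$ and $\theta$, if we replace $x^2$ by $(1-\epsilon)x^2$ in the last inequality.

For fixed $h$, the quantity $n\langle h,S^g\rangle=\sum_ih(t_i)\chi(X_i-g(t_i))$ is a sum of independent variables under either design. Using $\log u\le u-1$, (A.1), (A.2) and then (A.4), we get, uniformly in $\theta$,
$$\begin{aligned}
\frac1n\log E_{n,\theta}\,e^{n\langle h,S^g\rangle}&\le\langle h,\mu(\theta-g)\rangle+\tfrac12(1+\epsilon)^2x^2+o(1)\\
&\le\langle h,\mu(\bar\theta-g)\rangle+\big(\epsilon+\tfrac12(1+\epsilon)^2\big)x^2+o(1).
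\end{aligned}$$
Markov's inequality and the union bound over $h$ now give
$$\limsup_{n\to\infty}\ \sup_{\theta:\ \|g-\theta\|_\infty\le\eta}\frac1n\log P_{n,\theta}(\|Y^g-\theta\|_2>\rho)\le-(1-6\epsilon-\epsilon^2)(1-\epsilon)^4\frac{I\rho^2}{2}.$$
If $I\rho^2/2<b$, the probability in (A.3) is of smaller order than this bound. Choosing $\epsilon$ small in terms of $\delta$ completes the proof. □
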